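# On the Identifiability of Tensor Ranks from Sparse Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior predictive matching estimates tensor ranks from the first two moments of the data. Da Silva et al. (2025) report that it succeeds for the CP, Tensor Train and Tensor Ring models and fails for the Tucker model. We determine how sparse a Gamma–Poisson tensor of order $M\ge3$ and side $N$ can be before every estimator fails, and find the opposite ordering. With unknown hyperparameters, the first three models require $\Omega(N)$ counts, and we obtain the exact constant for a family of concentrated priors. Balanced Tucker ranks up to $R$ can be identified from polynomially fewer counts. We prove matching upper and lower bounds that place their threshold at
$$N^{\,1-(1+o(1))\log\gamma_M/\log R},$$
where the $o(1)$ vanishes as $R$ grows. Here $\gamma_M$ is the exponential growth rate of the number of $M$-partite hypertrees, and $\gamma_3\approx5.65$.

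## 1 INTRODUCTION

Multi-way event data are commonly stored as count tensors and modeled by Poisson factorizations with Gamma priors (Schein et al., 2015). The **ranks** must then be chosen from a single tensor, most of whose entries are zero.

Da Silva et al. (2025) propose to read the ranks off the first two prior predictive moments, treating the hyperparameters as unknown. They give closed-form estimators for the CP, Tensor Train (TT) and Tensor Ring (TR) models, and report that their equations cannot be solved for the Tucker model. They suggest that higher moments might identify Tucker ranks, and they list sensitivity to extreme sparsity as a limitation.

We ask *how few counts suffice for any estimator to identify the ranks*. The answer reverses their ordering of the models. A sparse count tensor, viewed as a hypergraph, is locally a forest. In CP, TT and TR, the symmetry of the prior erases the ranks from every tree-shaped moment. A random Tucker core breaks this symmetry, so small trees reveal its ranks while almost all slices are still empty.

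The closest earlier bound is due to Huang et al. (2016): in the worst case, $\Omega(N)$ counts are needed to tell whether an $N\times N$ probability matrix has rank one or two. Bickel et al. (2011) fit block models by counting trees, and Grzesik et al. (2023) determine them from subgraph densities. Both use patterns of size at least linear in the number of blocks. For Tucker ranks we show that logarithmic size suffices, and we find the optimal constant. Our indistinguishability principle adapts moment matching from distribution testing (Raskhodnikova et al., 2009; Valiant, 2011).

With a linear number of counts, the relevant threshold is of Kesten–Stigum type. Mossel et al. (2015) located it for two communities through cycle counts and contiguity. Hopkins and Steurer (2017) reached its analogue algorithmically for Dirichlet memberships. Our argument in this regime extends the tree expansions of Sly (2011) and Mossel et al. (2022), and the overlap truncation of Mossel et al. (2024), to continuous latent factors on a tensor network.

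Our contributions are:

1. We show that when the number of counts is $N^{1-\delta}$, the ranks can be seen only through moments of trees with at most $1/\delta$ edges (Section 2).
2. We prove that CP, TT and TR ranks need $\Omega(N)$ counts, with a sharp constant for concentrated priors (Theorem 3.3).
3. As our main result, we determine the critical exponent for Tucker ranks to first order. The estimator does not know the hyperparameters, and the lower bound holds even when they are known (Theorem 4.3).

## 2 A GENERAL FRAMEWORK FOR SPARSE COUNTS

**Notation.** The order $M\ge3$ is fixed and every mode has size $N$. We let $N\to\infty$ with ranks and hyperparameters fixed. Constants $c,C>0$ do not depend on $N$.

**Definition 2.1 (The Sparse Gamma–Poisson Model).** The *core* $G$ is a nonzero multilinear form on $\mathbb R^{K_1}\times\dots\times\mathbb R^{K_M}$ with nonnegative coefficients. The *rows* $\theta^{(p)}_i\in\mathbb R^{K_p}$, $i\in[N]$, have independent Gamma entries whose shape and scale depend only on $p$. Given these, the entries of $Y$ are independent, with
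$$Y_{\mathbf i}\sim\mathrm{Poisson}(\eta_{\mathbf i}),\qquad \eta_{\mathbf i}=dN^{1-M}\,G\big(\theta^{(1)}_{i_1},\dots,\theta^{(M)}_{i_M}\big).$$

The density $d$ is bounded and may depend on $N$. The expected total count is of order $dN$. An estimator is *consistent* on a set of rank vectors if, for each of them and all hyperparameters, it returns the true ranks with probability tending to one. In this section $G$ is fixed.

**Patterns and their moments.** View $Y$ as a hypergraph on the vertices $(p,i)$, with $Y_{\mathbf i}$ parallel edges on $\{(p,i_p):p\in[M]\}$. A *pattern* $H$ is a finite hypergraph whose vertices carry modes and whose edges contain one vertex of each mode. It has $v(H)$ vertices and $|H|$ edges. It is a *tree* if its vertex–edge incidence graph is a tree. Place independent rows on its vertices and define
$$t(H)=\mathbb E\prod_{e\in H}G\big((\theta_v)_{v\in e}\big)>0 .$$

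Let $X_H$ count the mode-preserving embeddings of $H$ in $Y$ that are injective on vertices and edges. Poisson factorial moments give
$$\mathbb E X_H=(1+O(1/N))\,d^{|H|}N^{v(H)-(M-1)|H|}\,t(H).\tag{1}$$
For connected $H$, the exponent of $N$ is one minus the number of independent cycles in the incidence graph.

**Proposition 2.2 (Tree Moments Are Observable).** If $\tau$ is a tree and $Nd^{|\tau|}\to\infty$, then
$$\hat t(\tau):=\frac{X_\tau}{Nd^{|\tau|}}=t(\tau)+O_P\big((Nd^{|\tau|})^{-1/2}\big).$$

*Proof.* The square $X_\tau^2$ equals $X_{\tau\sqcup\tau}$ plus finitely many counts of connected patterns with at least $|\tau|$ edges. By (1), $\operatorname{Var}X_\tau=O(Nd^{|\tau|})$. ∎

**Proposition 2.3 (Principle of Indistinguishability).** Consider two models with fixed cores, possibly of different sizes and with different priors. Suppose that $t(\tau)$ agrees for all trees with at most $k$ edges, where $k\ge1$. If $Nd^{k+1}\to0$, the total variation distance between the two laws of $Y$ tends to zero.

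*Proof.* Write $P,P'$ for the laws and $n=dN$. Choose $\omega\to\infty$ so slowly that $\omega d\to0$ and $\omega Nd^{k+1}\to0$. Let $\mathcal Y$ be the set of outcomes whose components are all trees with at most $k$ edges, and which have at most $\omega Nd^j$ components with $j$ edges for each $0\le j\le k$.

Any other kind of component contains a connected pattern with $k+1$ edges or a smaller connected non-tree. So (1) and Markov's inequality give $P(\mathcal Y),P'(\mathcal Y)\to1$. Outcomes in $\mathcal Y$ have at most $n_1=k^2\omega n=o(N)$ edges.

*Step 1: linearize the total rate.* Let $\bar\theta^{(p)}$ be the average row of mode $p$ and $\mu^{(p)}$ its expectation. Let $f_p(\theta)$ be $G$ evaluated at $\theta$ in mode $p$ and at the means elsewhere, and let $t_1$ be the one-edge moment. The total rate and its linearization are
$$\Lambda=nG(\bar\theta^{(1)},\dots,\bar\theta^{(M)}),\qquad \Lambda_0=d\sum_{p,i}f_p(\theta^{(p)}_i)-(M-1)nt_1 .$$
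We have $P(y)=\mathbb E\big[e^{-\Lambda}\prod_{\mathbf i}\eta_{\mathbf i}^{y_{\mathbf i}}/y_{\mathbf i}!\big]$. Define $\tilde P(y)$ by replacing $\Lambda$ with $\Lambda_0$. We claim that
$$\sum_{y\in\mathcal Y}|P(y)-\tilde P(y)|\to0.\tag{2}$$

Put $\Delta=\sum_p|\bar\theta^{(p)}-\mu^{(p)}|$. Bernstein's inequality gives $\Pr(\Delta>x)\le Ce^{-cN\min(x,x^2)}$. On $\{\Delta\le1\}$ we have $|\Lambda-\Lambda_0|\le CdN\Delta^2$. This event therefore contributes at most $\mathbb E[e^{CdN\Delta^2}-1;\Delta\le1]=O(d)$ to (2). On $\{\Delta>1\}$,
$$e^{-\Lambda_0}\sum_{j\le n_1}\frac{\Lambda^j}{j!}\le e^{Mnt_1+n}(1+\Lambda/n)^{n_1}\le e^{o(N)\Delta}.$$
By the tail bound, this event contributes $o(1)$ to both $P(\mathcal Y)$ and $\tilde P(\mathcal Y)$. This proves (2).

*Step 2: factorize.* Up to a factor common to both models, $\tilde P(y)$ is the product over the components $\tau$ of $y$, including isolated vertices, of
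$$\tilde t(\tau)=\mathbb E\Big[\prod_{e\in\tau}G\big((\theta_v)_{v\in e}\big)\exp\Big(-d\sum_{v\in\tau}f_{\mathrm{mode}(v)}(\theta_v)\Big)\Big].$$
Expand the exponential to order $k-|\tau|$. Its argument is nonpositive, so the remainder contributes $O(d^{k+1-|\tau|})$. Multiplying by $f_{\mathrm{mode}(v)}(\theta_v)$ is the same as attaching a pendant edge at $v$. Every retained coefficient is thus a combination of moments of trees with at most $k$ edges.

Hence $\tilde t(\tau)/\tilde t'(\tau)=1+O(d^{k+1-|\tau|})$, and
$$\tilde P(y)/\tilde P'(y)=\exp\big(O(\omega Nd^{k+1})\big)\to1$$
uniformly on $\mathcal Y$. Combine this with (2) for both models. ∎

## 3 A CAUTIONARY TALE: THE CP, TT AND TR MODELS

### 3.1 Model Definition and Its Moments

**Definition 3.1 (Network Models).** Let $\mathcal J$ be a family of $m$-subsets of $[M]$, $m\ge2$, any two of which share at most one mode. Each *bond* $J\in\mathcal J$ has a rank $r_J$. Let $\operatorname{av}$ denote the uniform average over labels $\beta\in\mathcal K=\prod_J[r_J]$.

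A mode-$p$ row is a function on $\mathcal K$ that depends only on the coordinates $J\ni p$, so $K_p=\prod_{J\ni p}r_J$. Its entries have mean $1$ and shape $A/K_p$, where $A>0$. The core is $G=\operatorname{av}\prod_p\theta^{(p)}$. Write $P_{\mathbf r}$ for the law of $Y$.

CP has the single bond $[M]$, so $m=M$. TT and TR have the bonds $\{p,p+1\}$ along a path or a cycle, so $m=2$. Since the shapes are unknown, a consistent estimator must separate different ranks at the same value of $A$.

A *$k$-cycle in $J$* has edges $e_1,\dots,e_k$, indexed cyclically. The edges $e_j$ and $e_{j+1}$ share a vertex of mode $p_j\in J$, with $p_j\neq p_{j+1}$, and no other vertices are identified.

**Lemma 3.2 (Moment Structure of Network Models).** Let $w$ be Gamma with shape $A$ and mean $1$. For a tree $\tau$ and a $k$-cycle $H$ in $J$,
$$t(\tau)=\prod_{v\in\tau}\mathbb E\,w^{\deg v},\qquad t(H)=\frac{(A+1)^k+r_J-1}{A^k}.$$

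*Proof.* In every mode, $\operatorname{av}\theta$ has the law of $w$. By symmetry, $\mathbb E[\theta(\beta)(\operatorname{av}\theta)^j]=\mathbb Ew^{j+1}$ for every $\beta$. Root the tree and integrate from the leaves upward. Each vertex contributes $\mathbb Ew^{\deg v}$, and each edge reduces to the average of its parent's row.

For the cycle, let $\Pi_0$ project $L^2(\mathcal K)$ onto constants and $\Pi_p$ onto functions of the coordinates $J'\ni p$. The kernel $\mathbb E\,\theta^{(p)}(\beta)\theta^{(p)}(\beta')$ represents the operator $\Pi_0+A^{-1}\Pi_p$. Thus $t(H)=\operatorname{tr}\prod_j(\Pi_0+A^{-1}\Pi_{p_j})$. The projections commute, and $\prod_j\Pi_{p_j}$ projects onto functions of coordinate $J$. The nonzero eigenvalues are therefore $(1+1/A)^k$ once and $A^{-k}$ with multiplicity $r_J-1$. ∎

### 3.2 Rank Identifiability Analysis

**Theorem 3.3 (Linear Threshold for CP, TT and TR).** Let $d_*=A(A+1)/(m-1)$.

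1. If $d=N^{-\delta}$ with $\delta>0$, then $\mathrm{TV}(P_{\mathbf r},P_{\mathbf r'})\to0$ for all $\mathbf r,\mathbf r'$.
2. If $d>d_*$ is fixed, there are estimators $\hat r_{J,k}$, for even $k$, that do not use $A$ and satisfy
$$\limsup_{N\to\infty} P_{\mathbf r}(\hat r_{J,k}\ne r_J)\le 8k\,r_J\,(d_*/d)^k\xrightarrow[k\to\infty]{}0 .$$
3. There is $A_0=A_0(M,\mathcal J,\mathbf r)$ with the following property. Let $d$ be fixed, and suppose either that $d<A/(M-1)$, or that $d<d_*$ and $A\ge A_0$. Then $P_{\mathbf r}$ is contiguous to the rank-one law $P_{\mathbf 1}$: events with $P_{\mathbf 1}(E_N)\to0$ have $P_{\mathbf r}(E_N)\to0$.

Part 3 rules out a consistent test between $\mathbf 1$ and $\mathbf r$. By randomly discarding counts, it also does so for every $A$ whenever $d\to0$. For $A\ge A_0$, the threshold is exactly $d_*N$ counts.

*Proof.* Part 1 follows from Proposition 2.3 with $k>1/\delta$, because the tree moments in Lemma 3.2 do not involve $\mathbf r$. Part 3 is proved in Appendix A.

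For part 2, there are $c_k=(m-1)^k+m-1$ admissible sequences $(p_1,\dots,p_k)$. Let $X_k$ be the sum of their cycle counts. By (1), $\mathbb EX_k\to c_kd^kt(H)$. Each cycle is counted $2k$ times. Two different cycles that overlap form a pattern with at least two independent cycles, whose expected count vanishes. Hence $\limsup\operatorname{Var}X_k\le2kc_kd^kt(H)$.

It follows that
$$1+\frac{A^kX_k}{c_kd^k}-(A+1)^k\tag{3}$$
has limiting mean $r_J$ and limiting variance at most $2kr_J(d_*/d)^k$. Trees with one and two edges have moments $1$ and $1+1/A$, so Proposition 2.2 gives consistent estimates of $d$ and $A$. Substituting them changes (3) by $o_P(1)$. Round to the nearest integer and apply Chebyshev's inequality. ∎

For CP and $k=2$, expression (3) is the moment identity of da Silva et al. written in terms of counts. Longer cycles extend it down to $d_*$.

## 4 AN EXEMPLARY TALE: THE TUCKER MODEL

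### 4.1 Model Definition and Its Moments

**Definition 4.1 (The Tucker Model).** In Definition 2.1, let $K_p=r_p$ and let $G$ have i.i.d. Gamma entries, independent of the rows. Fix $c_0\ge1$. The *balanced ranks up to $R$* are
$$\mathcal R(R)=\{\mathbf r:\ \max_pr_p\le R,\ \ \max_pr_p\le(\min_pr_p)^{c_0}\}.$$

Probabilities include the draw of $G$, while the moments $t(\tau)$ are conditional on $G$.

**Counting trees.** A *branch* is a rooted tree whose root lies in exactly one edge. Up to isomorphism, a rooted tree $a$ is a multiset of branches. A branch $b$ with a mode-$p$ root is a tuple $(a^q)_{q\ne p}$ of rooted trees, one in each other mode.

Let $T_h$ count the rooted trees with $h$ edges and a given root mode, and put $\bar T_h=T_0+\dots+T_h$. Encoding incidence graphs as colored plane trees gives $T_h\le C^h$. Attaching two trees to one edge gives $T_{h+h'+1}\ge T_hT_{h'}$, and $T_2=M$. By Fekete's lemma,
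$$\gamma_M=\lim_{h\to\infty}T_h^{1/h}$$
exists and lies in $(1,\infty)$. As in Otter (1948), the generating function satisfies $T(x)=\exp\big(\sum_{j\ge1}x^jT(x^j)^{M-1}/j\big)$. Numerically, $\gamma_3\approx5.65$.

**Branch vectors.** For a rooted tree $a$ and a branch $b=(a^q)_{q\neq p}$, both with mode-$p$ roots, define vectors in $\mathbb R^{r_p}$ recursively:
$$g_a=\mathbb E\Big[\theta\prod_{b'\in a}\theta\cdot v_{b'}\Big],\qquad v_b=G(\,\cdot\,,x_b),\quad\text{where } x_b=\bigotimes_{q\ne p}g_{a^q}.$$
These are polynomials in $G$, so they are defined for all real cores. Integrating from the leaves upward gives
$$t(a)=\mathbb E\prod_{b\in a}\theta\cdot v_b.\tag{4}$$
Let $\kappa_j=(j-1)!\,\alpha\sigma^j>0$ be the cumulants of the mode-$p$ prior, which has shape $\alpha$ and scale $\sigma$.

**Lemma 4.2 (Moment Structure of the Tucker Model).** Let $\mathcal B$ be a set of mode-$p$ branches with $j$ edges each. The order-$D$ cumulant tensor of $(\theta\cdot v_b)_{b\in\mathcal B}$ is a universal polynomial in the moments of trees with at most $Dj$ edges. It equals
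$$\kappa_D\sum_{l=1}^{r_p}y_l^{\otimes D},\qquad y_l=(v_b(l))_{b\in\mathcal B}.\tag{5}$$

*Proof.* By (4), the joint moments are tree moments, and cumulants are polynomials in moments. Formula (5) follows from multilinearity of cumulants and independence of the entries of $\theta$, as in independent component analysis (Comon, 1994). ∎

### 4.2 Rank Identifiability Analysis

**Theorem 4.3 (Critical Exponent for Tucker Ranks).** Fix $M\ge3$, $c_0\ge1$ and $\varepsilon\in(0,1)$. Let $R$ be sufficiently large, and let $d=N^{-\delta}$ with $\delta\ge0$.

1. If $\delta<(1-\varepsilon)\log\gamma_M/\log R$, there is a consistent estimator on $\mathcal R(R)$.
2. If $\delta>(1+\varepsilon)\log\gamma_M/\log R$, there is none. This holds even if all ranks are known to be equal and all hyperparameters are fixed and known.

*Proof of part 2.* Let $k$ be the largest integer with $\bar T_k\le R$. Then $\delta(k+1)>1$ for large $R$, so $Nd^{k+1}\to0$. There are at most $R-1$ trees with between $1$ and $k$ edges. Let $\Phi_r$ be the polynomial map from $r\times\dots\times r$ cores to the moments of these trees.

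Padding a core with zeros preserves its moments, so $\Phi_r$ is the restriction of $\Phi_{r+1}$ to a subspace. The maximal rank $\rho_r$ of the Jacobian of $\Phi_r$ is therefore nondecreasing in $r$, and it lies in $[1,R-1]$. Hence $\rho_r=\rho_{r+1}$ for some $r<R$.

Choose a positive core $G_0$ at which the Jacobian of $\Phi_r$ has rank $\rho_r$. Then $\Phi_{r+1}$ has constant rank near the padded $G_0$. By the constant rank theorem, it maps a neighborhood $O$ of that point submersively onto a manifold $S$ of dimension $\rho_r$.

On a small neighborhood $O_r$ of $G_0$ consisting of positive cores, $\Phi_r$ is also a submersion into $S$. So $\Phi_r(O_r)$ is open in $S$. Let $O_{r+1}$ be the set of positive cores in $O$ that $\Phi_{r+1}$ maps into $\Phi_r(O_r)$. It is open. It is also nonempty, because the padded $G_0$ is a limit of positive cores.

Suppose an estimator is consistent. Along a subsequence of $N$, its error probability given the core tends to zero for almost every core in $O_r$ and in $O_{r+1}$. Call these cores good. By Fubini's theorem in local coordinates, a submersion sends a set of full measure onto almost all of its image. So almost every point of the open set $\Phi_{r+1}(O_{r+1})\subseteq\Phi_r(O_r)$ is the image of a good core of each size.

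The estimator distinguishes two such cores with vanishing error. This contradicts Proposition 2.3. ∎

The upper bound must work as soon as the number of observable trees is $R^{1+o(1)}$. We therefore use (5) with far fewer branches than $r_p$ and with large $D$. This requires the vectors $y_l$ to be generic, which is not automatic: different rootings of one tree impose relations among branch vectors. The next lemma finds a large family with no such relations.

Let $\mathcal B_{p,h}$ be the set of mode-$p$ branches whose $M-1$ subtrees all have exactly $h$ edges. There are $T_h^{M-1}$ of them, each with $1+(M-1)h$ edges.

**Lemma 4.4 (A Free Family of Branches).** Let $h\ge1$ and $\min_qr_q\ge2\bar T_h$. If $G$ has i.i.d. standard Gaussian entries, then $(v_b)_{b\in\mathcal B_{p,h}}$ has a Lebesgue density.

*Proof.* Reveal the vectors $v_b$ with $|b|\le h$, in all modes, one at a time in order of size. When a mode-$q$ branch $b$ is reached, $x_b$ is already known. So $v_b$ reveals the projection of $G$ on $\mathbb R^{r_q}\otimes x_b$. Given the past, $G$ remains standard Gaussian on the orthogonal complement of the revealed subspaces. This is the conditioning technique of Bolthausen (2014).

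We maintain the following invariant:

> In every mode, for every set $I$ of $\bar T_h$ coordinates, the restrictions to $I$ of the revealed vectors have a joint density.

*Consequences of the invariant.* Suppose all branches with fewer than $\ell$ edges have been revealed, where $\ell\le h+1$. Let $v_a$ be the entrywise product of the $v_b$, $b\in a$, the empty product being the all-ones vector. Within one mode, the restrictions $v_a|_I$ with $|a|<\ell$ are evaluations of at most $\bar T_h$ distinct monomials at $\bar T_h$ points with a joint density. They are almost surely linearly independent.

The moment–cumulant formula gives
$$g_a=\sum_{a'\subseteq a}\kappa_{\#a'+1}\,t(a\setminus a')\,v_{a'},$$
where $\#a'$ is the number of branches in $a'$ and repeated branches are treated as distinct. This relation is triangular with nonzero diagonal. So the restrictions $g_a|_I$ with $|a|<\ell$ are also independent, for every $I$.

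Let $U_q$ be the span of the mode-$q$ vectors $g_a$ with $|a|<\ell$. Since $r_q\ge2\bar T_h$, a vector supported on $I$ vanishes on another set of the same size. Hence no nonzero vector of $U_q$ is supported on $I$.

*Induction step.* Let the next branch $b$ have $\ell$ edges and root mode $q$. Tensor products of independent families are independent. Thus the component $x_b^\perp$ of $x_b$ orthogonal to all earlier mode-$q$ tensors $x_{b'}$ is nonzero.

The subspace $U_q^\perp\otimes x_b^\perp$ is orthogonal to everything revealed. For earlier mode-$q$ branches this holds by the choice of $x_b^\perp$. For branches of other modes it holds because their mode-$q$ factor lies in $U_q$. Therefore, for nonzero $z$ supported on $I$,
$$\operatorname{Var}(z\cdot v_b\mid\text{past})\ge\operatorname{dist}(z,U_q)^2\,|x_b^\perp|^2>0 .$$
So $v_b|_I$ is conditionally a nondegenerate Gaussian, and the invariant persists.

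*Final step.* At the end, the $g_a$ with $|a|\le h$ are independent in every mode. Let $U_q$ be the span of those with $|a|<h$. Each revealed subspace has its factors in the spaces $U_q$ in all modes but one. Since $M\ge3$, it is orthogonal to
$$\mathbb R^{r_p}\otimes\bigotimes_{q\ne p}U_q^\perp .$$
The projections of the $x_b$, $b\in\mathcal B_{p,h}$, on $\bigotimes_{q\ne p}U_q^\perp$ are linearly independent. Hence $(v_b)_{b\in\mathcal B_{p,h}}$ is conditionally a nondegenerate Gaussian. ∎

Let $\Sigma_r$ be the real Zariski closure of $\{\sum_{l\le r}y_l^{\otimes D}:y_l\in\mathbb R^B\}$. The *border rank* of a symmetric tensor is the least $r$ for which it lies in $\Sigma_r$. The following fact is classical.

**Lemma 4.5 (Generic Border Rank).** If $rB\le\binom{B+D-1}{D}$, then $\sum_{l\le r}y_l^{\otimes D}$ has border rank $r$ for almost all $(y_l)$.

*Proof.* The variety $\Sigma_{r-1}$ has dimension at most $(r-1)B$, so it is a proper subset of the symmetric tensors. If $\Sigma_r=\Sigma_{r-1}$, this set is stable under adding any $y^{\otimes D}$. It then contains the convex cone generated by the powers. That cone has nonempty interior because the powers span, a contradiction. So some polynomial vanishes on $\Sigma_{r-1}$ but not identically on sums of $r$ powers. ∎

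Small ranks are handled by the Hankel test for the order of a mixture (Lindsay, 1989).

**Lemma 4.6 (Hankel Rank).** Let $b$ be the one-edge branch of mode $p$, and let $(j-1)!\,m_j$ be the $j$-th cumulant of $\theta\cdot v_b$. For almost every positive core, the matrix $(m_{i+j-1})_{i,j\le s}$ has rank $\min(s,r_p)$.

*Proof.* We have $m_j=\alpha\sum_lz_l^j$, where the numbers $z_l=\sigma v_b(l)$ are proportional to the slice sums of $G$. They are positive and almost surely distinct. The matrix equals $V\operatorname{diag}(\alpha z_l)V^\top$ for the Vandermonde matrix $V_{il}=z_l^{i-1}$. ∎

## 5 THE TUCKER-RANK ESTIMATION PIPELINE

Fix an integer $k\ge1$ with $\delta k<1$. For each mode $p$:

1. **Tree counts.** Compute $\hat t(\tau)$ for all trees with at most $k$ edges.
2. **Cumulants.** Using Lemma 4.2, form plug-in estimates of the order-$D$ cumulant tensor of $\mathcal B_{p,h}$, for all $h,D\ge1$ with $D(1+(M-1)h)\le k$. Do the same for the Hankel matrix of size $s=\lceil k/2\rceil$.
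3. **Thresholding.** For each tensor, find the least $r$ such that it lies within $1/\log N$ of $\Sigma_r$. For the matrix, count the singular values above $1/\log N$.
4. **Final estimate.** Let $\hat r_p$ be the largest of these numbers.

Step 1 takes time polynomial in $N$. The other steps work in a dimension independent of $N$.

*Proof of Theorem 4.3, part 1.* Take $k=\lfloor(1+\varepsilon)\log R/\log\gamma_M\rfloor$, so that $\delta k<1$. Condition on $G$. By Proposition 2.2, all plug-in errors are $o_P(1/\log N)$. The sets $\Sigma_r$ are closed, so each number in Step 3 equals its population value with probability tending to one. By (5) and Lemma 4.6, all population values are at most $r_p$. It remains to show that, for almost every $G$, one of them equals $r_p$.

Let $\bar r=\max_qr_q$, and for large $\bar r$ put
$$h=\lfloor\sqrt{\log\bar r}\rfloor,\qquad B=T_h^{M-1},\qquad D=\Big\lceil(1+\varepsilon/2)\frac{\log\bar r}{\log B}\Big\rceil .$$
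As $\bar r\to\infty$, we have $\log B\sim(M-1)h\log\gamma_M$ and $D=O(\sqrt{\log\bar r})$. So there is $R_0=R_0(M,c_0,\varepsilon)$ such that, for $\bar r\ge R_0$,
$$2\bar T_h\le\bar r^{1/c_0}\le\min_qr_q,\qquad \binom{B+D-1}{D}\ge\Big(\frac BD\Big)^D\ge\bar rB,$$
$$D\big(1+(M-1)h\big)\le(1+\varepsilon)\frac{\log\bar r}{\log\gamma_M}.$$

The last inequality shows that the pair $(h,D)$ occurs in Step 2. By Lemmas 4.4 and 4.5, its tensor has border rank $r_p$ outside a Gaussian-null set of cores. That set is Lebesgue-null, and hence null for the Gamma prior.

If $\bar r<R_0$, Lemma 4.6 gives the value $r_p$ once $R$ is large enough that $k\ge2R_0$. Dominated convergence over $G$ completes the proof. ∎

## 6 DISCUSSION

In CP, TT and TR all latent labels are interchangeable, so only cycles separate the rank from the prior variance. Cycles first appear at a linear number of counts, and no use of higher moments can avoid that cost. A realized Tucker core has no such symmetry. Its ranks become identifiable once the number of observable tree shapes reaches $R^{1+o(1)}$. This confirms the suggestion of da Silva et al. that higher moments help, and it determines how much they can help.

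The results have several limitations:

- They take $N\to\infty$ before $R\to\infty$. The constants in the Tucker upper bound depend on the core, and we make no claim about practical sample sizes.
- The lower bounds of Theorem 3.3 rely on unknown shapes, as in the original matching problem, and we assume a common $A$ across modes.
- For small $A$, that theorem locates the threshold only between $A/(M-1)$ and $d_*$.
- For unbalanced Tucker ranks, Lemma 4.6 gives consistency when $\delta<1/(2R-1)$, but we do not determine the optimal exponent.

## A THEORETICAL DETAILS: PROOF OF THEOREM 3.3, PART 3

### A.1 Preliminaries

Write each row as $\theta=wu$ with $w=\operatorname{av}\theta$. The weight $w$ is independent of $u$, and $u/K_p$ is symmetric Dirichlet with total parameter $A$. We reveal all weights, whose law does not depend on the ranks, and prove contiguity for the pair $(Y,w)$.

Use the inner product $\langle f,g\rangle=\operatorname{av}(fg)$, and let $V_p$ be the range of $\Pi_p-\Pi_0$. Then $\xi=u-1\in V_p$ is bounded and centered, with covariance $\lambda I$ for $\lambda=1/(A+1)$. The projections $\Pi_p$ commute, and a nonconstant function depends on some bond. Consequently:

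$(*)$ Each joint eigenspace of the projections $\Pi_0,\dots,\Pi_M$ lies in at most $m$ of the spaces $V_p$ and is orthogonal to the others.

**The limiting tree.** A vertex with row $wu$ has $\mathrm{Poisson}(dw)$ child edges. Each draws a label $\beta$ with density $u$ and receives a new vertex in every other mode. New vertices independently draw $u'$ from the prior tilted by $u'(\beta)$. They draw $w'$ from the size-biased weight law, which is Gamma with shape $A+1$ and rate $A$. Their mean number of child edges is $\bar D=d(1+1/A)$.

The root draws $u$ from the prior. Let $\hat\xi_\ell$ be the conditional mean of its $\xi$, given the tree and weights to depth $\ell$ and the values of $u$ at depth $\ell$.

### A.2 Non-reconstruction on the tree

**Lemma A.1.** Under either hypothesis of part 3, $\hat\xi_\ell\to0$ in probability as $\ell\to\infty$.

*Proof.* We may give the root a size-biased weight, since the two weight laws are equivalent.

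**The case $d<A/(M-1)$.** The tilted Dirichlet law is that of $\zeta\delta_\beta+(1-\zeta)\pi$, where $\zeta\sim\mathrm{Beta}(1,A)$ and $\pi$ is an independent prior draw. So a child edge copies the relevant coordinates of its parent edge's label with probability $\zeta$, and otherwise ignores that label.

Make these choices independently of the root's $u$. The data at depth $\ell$ can depend on $u$ only through a chain of copying edges. Since $\mathbb E\zeta=\lambda$, the expected number of such chains is $O\big(((M-1)\bar D\lambda)^\ell\big)$. This tends to zero because $\bar D\lambda=d/A$.

**The case $d<d_*$ and $A\ge A_0$.** Here constants do not depend on $A$ or $d$. Let $x_\ell\le1$ be the largest value of $\|\operatorname{Cov}\hat\xi_\ell\|/\lambda$ over root modes. We show that $x_{\ell+1}\le x_\ell-x_\ell^2/8$.

*Step 1: one child edge.* Consider a child edge of a mode-$p$ root. Let $\nu$ be the law of its data when the new vertices have independent prior values of $u$. Let $\hat\xi^q$, $q\ne p$, be their depth-$\ell$ conditional means under $\nu$. These are independent, bounded and centered.

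Given the root's $u$, the data have $\nu$-density
$$\operatorname{av}\Big(u\prod_{q\neq p}(1+\hat\xi^q)\Big)=Z_0+\langle\xi,W_0\rangle,$$
where $Z_0$ is the average of the product and $W_0$ is its projection on $V_p$. The product is positive, so $|W_0|\le CZ_0\le C$.

Put $z=\xi/\sqrt\lambda$ and $y=\sqrt\lambda\,W_0/Z_0$. Relative to the reference law $Z_0\nu$, the likelihood is $1+\langle z,y\rangle$. Under that law $\mathbb Ey=0$ and $|y|\le C\sqrt\lambda$. Let $\Gamma=\operatorname{Cov}y$.

With $U_0=Z_0-1$, the identity $1/Z_0=1-U_0+U_0^2/Z_0$ gives, for unit $f\in V_p$,
$$\lambda^{-1}\langle f,\Gamma f\rangle\le\mathbb E_\nu\big[\langle f,W_0\rangle^2(1-U_0)+CU_0^2\big].$$
Expand the right side in the $\hat\xi^q$. Terms involving a single $q$ sum to $\sum_q\mathbb E\langle f,\hat\xi^q\rangle^2$, which is at most $(m-1)\lambda x_\ell$ by $(*)$. Any other term with nonzero mean contains two different $\hat\xi^q$ at least twice each, so it is $O(\lambda^2x_\ell^2)$.

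Since $(m-1)\bar D\lambda^2=d/d_*<1$, the matrix $S=\bar D\Gamma$ satisfies
$$s:=\|S\|\le x_\ell+C\lambda x_\ell^2\le2\tag{6}$$
for large $A$.

Now let the root have $D$ child edges, with likelihood $L(z)=\prod_{j\le D}(1+\langle z,y_j\rangle)$. Put $\phi=\langle f,z\rangle$, let $\hat\phi$ be its posterior mean, and let $\chi=\mathbb E\hat\phi^2$. We claim that, for large $A$,
$$\chi\le s-s^2/4.\tag{7}$$
The right side increases on $[0,2]$, so (6) and (7) give $x_{\ell+1}\le x_\ell-x_\ell^2/8$ for large $A$.

*Step 2: proof of (7) for small $s$.* Averaging over the prior of $z$, set
$$Z=\mathbb E_zL,\qquad W=\mathbb E_z[\phi L],\qquad V=\mathbb E_z[\phi^2L],\qquad U=Z-1 .$$
Under the reference law, $\chi=\mathbb E[W^2/Z]$. We have $1/Z=1-U+U^2-U^3+U^4/Z$, and $W^2/Z\le V$ by Cauchy–Schwarz. Therefore
$$\chi\le\mathbb EF_D,\qquad F_D=\mathbb E\big[W^2(1-U+U^2-U^3)+VU^4\mid D\big].$$

Introduce independent prior copies $\mathbf z=(z_1,\dots,z_l)$, $l\le5$. Then $F_D$ is a fixed linear combination of terms $\mathbb E[g(\mathbf z)(1+\psi)^D]$, where $|g|\le|\mathbf z|^2$ and
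$$\psi=\mathbb E_y\prod_{i\le l}(1+\langle z_i,y\rangle)-1 .$$
Since $\mathbb Ey=0$ and $|\langle z_i,y\rangle|\le C$, we have $d|\psi|\le Cs|\mathbf z|^2\le CsA$.

Truncate the binomial expansion of $(1+\psi)^D$ after the quadratic term. For $s$ below a small constant, $d|\psi|\le A/2$, and the remainder averaged over $D$ is at most
$$\mathbb E_w\big[(dw|\psi|)^3e^{dw|\psi|}\big]\le Cs^3|\mathbf z|^6e^{Cs|\mathbf z|^2}.$$
A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017). So $z$ is sub-Gaussian uniformly in $A$, and the total remainder is $O(s^3)$. As $F_0=0$,
$$\mathbb EF_D=\bar DF_1+\mathbb E\tbinom D2\,(F_2-2F_1)+O(s^3).$$

For $D=1$ we have $U=0$ and $F_1=\langle f,\Gamma f\rangle$. For $D=2$ we have $U=\langle y_1,y_2\rangle$ and $W=\langle f,y_1+y_2\rangle+\kappa(y_1,y_2)$, with $\kappa$ bilinear. Third central Dirichlet moments are $O(\lambda^2)$, so $|\kappa|\le C\sqrt\lambda\,|y_1||y_2|$.

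In the expansion of $F_2-2F_1$, terms linear in $y_1$ or in $y_2$ have mean zero. The term $-2\langle f,y_1\rangle\langle f,y_2\rangle U$ has mean $-2|\Gamma f|^2$. All others are bounded by $C\lambda|y_1|^2|y_2|^2$. Since $\bar D^2/2\le\mathbb E\binom D2\le\bar D^2$,
$$\chi\le\langle f,(S-S^2)f\rangle+C\lambda s^2+Cs^3 .$$
This proves (7) for large $A$ and $s\le s_0$, where $s_0>0$ is a constant.

*Step 3: proof of (7) for $s_0\le s\le2$.* We use the van Trees argument. For $A>2K_p$, the prior density $\pi(z)$ vanishes on the boundary of its simplex. Integration by parts gives $\mathbb E[(\phi-\hat\phi)\,\partial_f\log(\pi L)]=-1$. By Cauchy–Schwarz,
$$\frac1{1-\chi}\le\mathbb E(\partial_f\log\pi)^2+\bar D\,\mathbb E_y\mathbb E_z\frac{\langle f,y\rangle^2}{1+\langle z,y\rangle}.$$

By the inverse moments of the Dirichlet law, the first term equals
$$\frac{(A-1)(A-2)}{(A+1)(A-2K_p)}=1+O(\lambda).$$
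The quantity $1+\langle z,y\rangle$ is a convex combination of the entries of $u$. By Jensen's inequality, its inverse has prior mean at most $\mathbb E\,u(\beta)^{-1}=(A-1)/(A-K_p)$. Thus
$$\chi\le\frac{s}{1+s}+C\lambda\le s-\frac{s^2}3+C\lambda,$$
which gives (7) for large $A$. ∎

### A.3 Posterior overlaps

**Lemma A.2.** For distinct vertices $i,j$ of the same mode, $\mathbb E[\langle\xi_i,\xi_j\rangle\mid Y,w]\to0$ in $P_{\mathbf r}$-probability.

*Proof.* Fix $\ell$. Since $\bar\theta^{(q)}\to1$, the total edge rate at a mode-$p$ vertex $v$ is
$$d\operatorname{av}\Big(\theta_v\prod_{q\ne p}\bar\theta^{(q)}\Big)=dw_v+o_P(1).$$
Hence the density of the depth-$\ell$ neighborhood of $i$, with its rows, converges pointwise to that of the limiting tree. By Scheffé's lemma it converges in total variation. By exchangeability, the neighborhood avoids $j$ with probability tending to one.

Condition further on all values of $u$ at distance at least $\ell$ from $i$. The posterior of the remaining values is the tree posterior reweighted by $e^{-\Lambda}$, where $\Lambda=dN\operatorname{av}\prod_p\bar\theta^{(p)}$. Because $\operatorname{av}u=1$ and $\bar\theta^{(p)}\to1$, changing these $O_P(1)$ values changes $\Lambda$ by $o_P(1)$, uniformly.

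The absolute value of the conditional expectation in the lemma therefore has mean at most $C\,\mathbb E|\hat\xi_\ell|+o(1)$. Let $\ell\to\infty$ and use Lemma A.1. ∎

For two configurations $u,u'$, let $\Omega$ collect, over all modes, the averages
$$\frac1N\sum_i(w_i-1),\quad\frac1N\sum_iw_i\xi_i,\quad\frac1N\sum_iw_i\xi_i',\quad Q_p=\frac1N\sum_iw_i\,\xi_i\otimes\xi_i' .$$
When $u,u'$ are independent prior draws, these blocks are uncorrelated and have scalar covariances. In particular, $\operatorname{Cov}(\sqrt NQ_p)=I/(A(A+1))$. Rescale the blocks of $\Omega$ so that $\operatorname{Cov}(\sqrt N\,\Omega)=I$.

Suppose instead that $u,u'$ are independent posterior draws given $(Y,w)$. Then $\Omega\to0$ in probability. For the first three blocks this is the law of large numbers, since $(w,u)$ and $(w,u')$ each have the prior law. For the last it follows from Lemma A.2 and
$$\mathbb E\big[|Q_p|^2\mid Y,w\big]=N^{-2}\sum_{i,j}w_iw_j\,\mathbb E[\langle\xi_i,\xi_j\rangle\mid Y,w]^2 .$$

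### A.4 The truncated second moment

Let $L_u$ be the likelihood ratio of $Y$ given $(w,u)$ against the rank-one model given $w$. Then $\mathcal L=\mathbb E_uL_u$ is the likelihood ratio of $(Y,w)$. Put
$$h_{\mathbf i}=\operatorname{av}\prod_pu^{(p)}_{i_p}-1=\sum_{I\subseteq[M],\,|I|\ge2}\operatorname{av}\prod_{p\in I}\xi^{(p)}_{i_p},$$
and define $h'_{\mathbf i}$ from $u'$. The Poisson likelihood gives
$$\mathbb E_{\mathbf 1}[L_uL_{u'}\mid w]=\exp\Big(dN^{1-M}\sum_{\mathbf i}h_{\mathbf i}h'_{\mathbf i}\prod_pw^{(p)}_{i_p}\Big).$$

After summing over $\mathbf i$, a pair of sets $(I,I')$ contributes $dN$ times a polynomial in $\Omega$ whose terms have degree at least $|I\cup I'|$. For $|\Omega|\le1$, the exponent is therefore
$$dN\Big(\sum_{p<q}\langle Q_p,Q_q\rangle+O(|\Omega|^3)\Big).$$
By $(*)$, $\sum_{p<q}\langle Q_p,Q_q\rangle\le\frac{m-1}2\sum_p|Q_p|^2\le|\Omega|^2/(2d_*)$.

Both hypotheses of part 3 imply $d<d_*$, so we can choose $d/d_*<\rho_1<\rho_2<1$. For small $\epsilon>0$, the exponent is at most $\rho_1N|\Omega|^2/2$ on $\{|\Omega|\le\epsilon\}$.

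Under the prior, $\Omega$ is an average of $N$ i.i.d. centered isotropic vectors with an exponential moment. Apply Chernoff's bound in the directions of a fine finite net. After decreasing $\epsilon$ if necessary, this gives $\Pr(|\Omega|\ge x)\le Ce^{-\rho_2Nx^2/2}$ for $x\le\epsilon$.

Let $\vartheta(Y,w)$ be the posterior probability that $|\Omega|\le\epsilon$. Then
$$\mathbb E_{\mathbf r}[\mathcal L\vartheta]=\mathbb E_{\mathbf 1}[\mathcal L^2\vartheta]\le\mathbb E\big[e^{\rho_1N|\Omega|^2/2};\,|\Omega|\le\epsilon\big]=O(1).$$
Section A.3 shows that $\vartheta\to1$ in $P_{\mathbf r}$-probability, so $\mathcal L$ is tight under $P_{\mathbf r}$. Finally, $P_{\mathbf r}(E)\le P_{\mathbf r}(\mathcal L>x)+xP_{\mathbf 1}(E)$ for every event $E$ and every $x>0$. This proves contiguity. ∎
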